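# On the Decision Tree Complexity of Affine Degeneracy and Least Median of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study affine degeneracy and the least median-of-squares (LMS) estimator in the nonuniform model of algebraic decision trees. Our main theorem is general. The signs of any $M$ polynomials of degree $\Delta$, at an arbitrary point of $\mathbb{R}^N$, can be determined by a tree of degree $O(N\Delta\log\Delta)$ and depth $O(N^2\log\Delta\log^2 M)$. For $n$ real points in any fixed dimension $d$, this gives trees of degree $O(n)$ and depth $O(n^2\log^2 n)$ for both problems. If each test is charged its degree, the cost is $O(n^3\log^2 n)$, which is below the conjectured time bound $\Omega(n^d)$ for all $d\ge4$.

For integer coordinates of $B$ bits, we give trees of constant degree and depth $O(n\log(nB))$. We prove that this depth is optimal when $n^3\le B\le n^{O(1)}$. Our test polynomials may be expensive to evaluate, so these are not bounds on running time.

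## 1 Introduction

Rousseeuw's LMS estimator [Rou84] fits a hyperplane to $n$ points in $\mathbb{R}^d$ while ignoring nearly half of them. In its general form, one is given an integer $k$ with $d+1\le k\le n$, and minimizes the $k$th smallest absolute residual. Geometrically, one looks for the slab of least vertical height that holds $k$ of the points. One may also minimize the perpendicular width.

For fixed $d$, Erickson, Har-Peled, and Mount [EHM06] solved both versions in $O(n^d\log n)$ time with high probability. Their evidence that this is nearly optimal is a reduction from *affine degeneracy*, the question of whether some $d+1$ of the points lie on one hyperplane. That question can be answered in $O(n^d)$ time [EOS86], and their lower bounds rest on the following hypothesis.

**Conjecture 1.1 ([EHM06]).** *Affine degeneracy for $n$ points of $\mathbb{Z}^d$ has worst-case time complexity $\Omega(n^d)$.*

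The bound holds for decision trees that ask only sidedness queries [ES95, Eri99], but such trees cannot compare two slabs. For general algebraic decision trees, the bound quoted in [EHM06] is $\Omega(n\log n)$ [Ben83, Yao91]. This paper is about the gap between these two bounds.

For linear problems, the corresponding gap is well understood. Meyer auf der Heide [Mey84] and Meiser [Mei93] showed how to locate a point among exponentially many hyperplanes with polynomially many linear tests. Nearly optimal trees are now known [KLM19, HKLM20]. In particular, the exponent of $k$-SUM in this model does not grow with $k$. Alman and Vassilevska Williams [AV26] recently obtained even a truly subquadratic algorithm for 3SUM.

Much less is known about locating a point among $M$ hypersurfaces of degree $\Delta$ in $\mathbb{R}^N$; see Koiran's survey [Koi00]. There are three standard approaches.

- Linearization passes to dimension $\binom{N+\Delta}{\Delta}$. For affine degeneracy this is $\Theta(n^d)$, so nothing is gained.
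- Cylindrical and vertical decompositions [CEGS91] have degree bounds that are doubly exponential in $N$.
- Grigoriev [Gri00] attains depth $O(N\log(M\Delta))$. His tests are products of up to $M$ of the given polynomials, so for affine degeneracy a single test may have degree of order $n^{d+1}$.

Polynomial savings are known when some of the input objects have only one degree of freedom [BCI+19, AES22].

We prove a nonlinear analogue of the theorems of Meyer auf der Heide and Meiser. **Every such arrangement has a point location tree whose depth and degree are both polynomial in $N$, $\Delta$, and $\log M$** (Theorem 3.1). The degree does not depend on $M$ at all. No assumption is made on the coefficients or on the query point.

For affine degeneracy and exact LMS in fixed dimension, the degrees along any path of our tree sum to $O(n^3\log^2 n)$. The best earlier bound that we know of is $O(n^d)$ for degeneracy, with an extra logarithm for LMS. Thus, for $d\ge4$, Conjecture 1.1 fails for algebraic decision trees in which a test costs its degree.

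Our second result concerns trees of constant degree. For integer coordinates of $B$ bits, both problems have such trees of depth $O(n\log(nB))$ (Corollary 4.2). By comparison, reading the input takes $\Theta(nB)$ tests. For $n^3\le B\le n^{O(1)}$, we show that the optimal depth is $\Theta(n\log n)$ in every fixed dimension.

These results have limits. The trees are nonuniform, and we do not know small arithmetic circuits for their tests. We do not decide Conjecture 1.1 on the real RAM, in computation trees that count every operation, or in constant-degree trees on unbounded integers.

Both constructions follow a familiar plan: guess the answer by a majority vote among the remaining possibilities, and discard a constant fraction of them whenever the guess is wrong [Fre76, Lit88, Gri00, CZ22]. The difficulty is to confirm $M$ signs with a few tests of low degree, since the $M$ values may have unrelated orders of magnitude. We show that every nonzero value is close to a monomial, with exponents $0$ and $\pm1$, in a common set of $O(N\log\Delta)$ of the values. One sum of squares then confirms all the signs.

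Finding these monomials combines three older ideas:

- the dimension count that proves algebraic dependence;
- the observation, basic in tropical geometry, that the two largest terms of a vanishing sum are comparable;
- the choice of a maximal dissociated set, as in additive combinatorics.

A related pigeonhole argument over subset sums appears in [KLM19].

Section 2 fixes notation. Section 3 treats arbitrary real inputs, and Section 4 treats inputs of bounded precision. Section 5 proves the matching lower bound.

## 2 Nomenclature and Notation

An *algebraic decision tree* on $\mathbb{R}^N$ is a finite ternary tree. Each internal node carries a real polynomial, called its *test*, and branches on the sign of that polynomial at the input. The *degree* of the tree is the largest degree of a test. Its *weight* is the largest sum of degrees along a path from the root to a leaf.

Throughout, $F=(f_1,\dots,f_M)$ is a list of nonzero real polynomials of degree at most $\Delta$ in $N$ variables, where $M,\Delta\ge2$. A tree *locates* the points of $X\subseteq\mathbb{R}^N$ if all points of $X$ that reach the same leaf have the same sign vector $(\operatorname{sgn} f_1,\dots,\operatorname{sgn} f_M)$. For $A\subseteq[M]$ we write $f_A=\prod_{t\in A}f_t$, with $f_\emptyset=1$. Logarithms are in base 2.

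**Fact 2.1 (Warren [War68]; Pollack and Roy [PR93]).** *Any $s\ge1$ real polynomials of degree at most $D\ge 1$ have at most $(50sD)^N$ sign vectors on $\mathbb{R}^N$. The complement of the zero set of one such polynomial has at most $6(2D)^N$ connected components.*

Following [EHM06], a *shortest* slab has minimum vertical height, and a *narrowest* slab has minimum perpendicular width. A tree solves the shortest or narrowest $k$-slab problem if each leaf names $k$ input points that lie in an optimal slab. The shortest $k$-slab problem is the LMS problem.

The *orientation determinants* of $p_1,\dots,p_n\in\mathbb{R}^d$ are the determinants of the $(d+1)$-subsets of the vectors $(1,p_i)$. They have degree $d$ in the $dn$ coordinates. Their signs form the *order type*, and the points are affinely degenerate exactly when one of them vanishes.

The next lemma is routine, and is proved in the appendix.

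**Lemma 2.2.** *Fix $d$. There are $n^{O(1)}$ polynomials in the coordinates of $n$ points whose signs determine solutions to the shortest and narrowest $k$-slab problems, for all $d+1\le k\le n$. Each has constant degree, a constant number of variables, and integer coefficients of constant size.*

## 3 Real Inputs

**Theorem 3.1.** *For every $F$, there is an algebraic decision tree of degree $O(N\Delta\log\Delta)$ and depth $O(N^2\log\Delta\log^2M)$ that locates all points of $\mathbb{R}^N$.*

### 3.1 Auxiliary Polynomials

Put
$$\kappa=\lceil6\log\Delta\rceil,\qquad r=\kappa N,\qquad \eta=\frac1{4M}.$$

**Lemma 3.2.** *For every $Q\subseteq[M]$ of size $r$, the products $f_S$ with $S\subseteq Q$ are linearly dependent over $\mathbb{R}$.*

*Proof.* These $2^r$ products have degree at most $r\Delta$. Since $\kappa\le4\Delta$ and $\Delta\ge2$, they lie in a space of dimension
$$\binom{r\Delta+N}{N}\le\bigl(e(\kappa\Delta+1)\bigr)^N\le\bigl(e(4\Delta^2+1)\bigr)^N<\Delta^{6N}\le2^r.\qquad\square$$

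For each such $Q$, fix one dependence and omit its zero coefficients. This gives an identity
$$T_1+\dots+T_L\equiv0,\qquad T_i=a_if_{S_i},\tag{1}$$
where the $a_i$ are nonzero reals and the $S_i$ are distinct subsets of $Q$. We have $2\le L\le2^r$, because no $f_S$ is identically zero.

Let $G$ consist of the following polynomials. The last three types are taken for every $Q$ and all $i,j\in[L]$.

1. $f_A$, for $A\subseteq[M]$ with $|A|\le r$.
2. $T_i^2-T_j^2$.
3. $mT_j^2-\sum_{l\le m,\ l\ne i}T_l^2$, for $0\le m\le L$.
4. $T_iT_j-\gamma T_j^2$, for each integer multiple $\gamma$ of $\eta$ with $|\gamma|\le2^r+1$.

There are $M^{O(r)}$ of these polynomials, each of degree at most $2r\Delta$. By Fact 2.1, the number $K$ of their sign vectors on $\mathbb{R}^N$ satisfies
$$\log K=O(Nr\log M).\tag{2}$$

The tree will maintain a nonempty set $C$ of these sign vectors, called *candidates*. Call $C$ *lopsided* if every $g\in G$ has one sign that is shared by more than three quarters of $C$.

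A *condition* is a restriction on the sign of a single member of $G$, such as $g\ge0$ or $g\ne0$. When $C$ is lopsided, a condition is *typical* if the majority sign satisfies it. Of any condition and its negation, exactly one is typical.

Any four typical conditions hold together for some candidate, and hence at some point of $\mathbb{R}^N$. This gives the following rule of inference.

> $(*)$ If at most three typical conditions imply another condition at every point of $\mathbb{R}^N$, then that condition is typical.

### 3.2 Approximation by Monomials

In this subsection $C$ is lopsided. Let $Z$ be the set of indices $t$ for which $f_t=0$ is typical. If $A$ is disjoint from $Z$ and $|A|\le r$, then $f_A\ne0$ is typical, by $(*)$ and induction on $|A|$.

**Lemma 3.3.** *Let $Q\subseteq[M]\setminus Z$ have size $r$. There are indices $i\ne j$ in (1), and a number $\gamma$ with $|\gamma|\ge1/2$, such that both conditions*
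$$T_iT_j\ge\gamma T_j^2\qquad\text{and}\qquad T_iT_j<(\gamma+\eta)T_j^2\tag{3}$$
*are typical.*

*Proof.* Write $i\succeq j$ if $T_i^2\ge T_j^2$ is typical. Any two indices are comparable, and the relation is transitive by $(*)$. Choose a greatest index $i$, and let $j$ be greatest among the remaining indices.

We claim that for each $0\le m\le L$, the condition
$$\sum_{l\le m,\ l\ne i}T_l^2\le mT_j^2$$
is typical. This is trivial for $m=0$. The condition for $m$ follows from the condition for $m-1$, together with $T_m^2\le T_j^2$ when $m\ne i$. So $(*)$ proves the claim by induction.

By (1) and the Cauchy–Schwarz inequality, the condition for $m=L$ implies $T_i^2\le L^2T_j^2$. Also, $f_{S_j}\ne0$ is typical. By $(*)$, both
$$T_iT_j\ge-LT_j^2\qquad\text{and}\qquad T_iT_j<(L+1)T_j^2$$
are typical.

Let $\gamma$ be the largest multiple of $\eta$ in $[-L,L+1]$ for which $T_iT_j\ge\gamma T_j^2$ is typical. Then $\gamma<L+1$, and both conditions in (3) are typical.

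Finally, some point satisfies (3) together with $T_i^2\ge T_j^2$. At that point $T_j\ne0$, and the ratio $T_i/T_j$ lies in $[\gamma,\gamma+\eta)$ and has absolute value at least 1. Thus $|\gamma|\ge1-\eta\ge1/2$. $\square$

**Lemma 3.4.** *There is a set $R\subseteq[M]\setminus Z$ with $|R|<r$ that has the following property. For each $t\notin R\cup Z$, there are a rational function*
$$\nu_t=c_t\prod_{s\in R}f_s^{\,\sigma_{ts}},\qquad c_t\in\mathbb{R}\setminus\{0\},\quad\sigma_{ts}\in\{-1,0,1\},$$
*and two typical conditions, such that $|f_t/\nu_t-1|\le1/M$ wherever both conditions hold and $f_R\ne0$.*

*Proof.* Apply Lemma 3.3 to every $r$-subset $Q$ of $[M]\setminus Z$. Call each resulting symmetric difference $S_i\triangle S_j$ a *tie*. Every tie is nonempty, and every $r$-subset of $[M]\setminus Z$ contains one.

Let $R$ be a maximal subset of $[M]\setminus Z$ that contains no tie. Then $|R|<r$. For $t\notin R\cup Z$, the set $R\cup\{t\}$ contains a tie $S_i\triangle S_j$, and this tie must contain $t$. Take the corresponding conditions (3), and consider
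$$q=\frac{T_i}{\gamma T_j}=\frac{a_i}{\gamma a_j}\cdot\frac{f_{S_i\setminus S_j}}{f_{S_j\setminus S_i}}.$$
The conditions imply $T_j\ne0$ and $|q-1|\le2\eta$. Hence they also imply $|1/q-1|\le4\eta=1/M$. If $t\in S_i$, then $q$ has the form $f_t/\nu_t$. If $t\in S_j$, then $1/q$ has that form. $\square$

All the functions $1/\nu_t$ have the common denominator $f_R$, whose degree does not depend on $M$. This is what lets us check them in one test.

### 3.3 The Tree

*Proof of Theorem 3.1.* Let $x$ be the input. Initially $C$ contains all $K$ sign vectors of $G$. Whenever we test a member of $G$, we delete the candidates that disagree with the answer. The sign vector of $x$ is never deleted.

We proceed in rounds. If $C$ is not lopsided, we test a polynomial that witnesses this, and the round ends. Otherwise, we fix $Z$, $R$, the functions $\nu_t$, and their typical conditions according to the current $C$, and do the following.

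1. Test $f_R$. If it vanishes, end the round.

2. Test $\sum_{t\in Z}f_t^2$. If it is positive, use binary search on partial sums to find $t\in Z$ with $f_t(x)\ne0$. Test $f_t$ and end the round.

3. For $t\notin R\cup Z$, put
$$E_t=f_R^2\,(f_t/\nu_t-1)^2.$$
This is a polynomial of degree at most $2(2|R|+1)\Delta\le4r\Delta$. Test whether
$$\sum_{t\notin R\cup Z}E_t<f_R^2.\tag{4}$$

4. Suppose (4) fails. Split the index set of the sum into halves, compare the two partial sums at $x$, and keep the larger. After at most $\lceil\log M\rceil$ such steps, we have an index $t$ with
$$E_t(x)\ge2^{-\lceil\log M\rceil}f_R(x)^2>f_R(x)^2/M^2.$$
By Lemma 3.4, one of the two typical conditions for $t$ fails at $x$. Test both and end the round.

5. Suppose (4) holds. Test $f_s$ for every $s\in R$, and stop.

When we stop, we know that $f_t(x)=0$ for $t\in Z$, and we know the signs indexed by $R$. For every other $t$, inequality (4) gives $|f_t(x)/\nu_t(x)-1|<1$. So $f_t(x)$ has the sign of $\nu_t(x)$, which is known. The tree therefore locates $x$.

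Every round except the last makes $O(\log M)$ tests and leaves at most three quarters of $C$. This is immediate when $C$ is not lopsided. In steps 1, 2, and 4, we find a typical condition that fails, so fewer than one quarter of the candidates survive.

By (2), the depth is
$$O(\log K\log M+r)=O(Nr\log^2M).$$
Every test has degree at most $4r\Delta$. $\square$

**Corollary 3.5.** *Fix $d\ge2$. For $n$ arbitrary points of $\mathbb{R}^d$, the order type, affine degeneracy, and the shortest and narrowest $k$-slab problems all have algebraic decision trees of degree $O(n)$ and depth $O(n^2\log^2n)$. These trees have weight $O(n^3\log^2n)$.*

*Proof.* Apply Theorem 3.1 to the orientation determinants and the polynomials of Lemma 2.2. Here $N=dn$, $M=n^{O(1)}$, and $\Delta=O(1)$. $\square$

Affine degeneracy is NP-complete when $d$ is part of the input [Kha95]. Taking $N=dn$, $\Delta=d$, and $M\le n^{d+1}$ gives a counterpart of Meyer auf der Heide's theorem on the knapsack problem.

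**Corollary 3.6.** *For all $n>d\ge2$, affine degeneracy of $n$ points in $\mathbb{R}^d$ has an algebraic decision tree of degree $O(nd^2\log d)$ and depth $O(n^2d^4\log d\log^2n)$. The implied constants are absolute.*

## 4 Inputs of Bounded Precision

For $B\ge1$, let $X_B$ be the set of points $x\in\mathbb{R}^N$ at which every $f_t(x)$ is either zero or has absolute value in $[2^{-B},2^B]$. On this set, constants can replace the monomials $\nu_t$. A more careful search then removes both the squaring and one logarithm.

**Theorem 4.1.** *The points of $X_B$ can be located by a tree of depth $O(N\log(M\Delta B))$ in which every test has the form $a_0+\sum_ta_tf_t$ with real $a_0,\dots,a_M$. In particular, the tree has degree at most $\Delta$.*

*Proof.* We use two elementary observations.

(i) If $v\in\mathbb{R}^M$ and $\xi$ is uniform in $\{-1,1\}^M$, then $|\langle\xi,v\rangle|\ge\|v\|_\infty$ with probability at least $1/2$. To see this, fix all the signs except the one at a largest coordinate of $v$.

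(ii) Suppose that among $s$ closed intervals, at least $\beta s^2$ ordered pairs are disjoint, where $\beta>0$. Then some point has at least $\beta s/4$ of the intervals strictly on each side.

To prove (ii), put $p=\lceil\beta s/4\rceil$. Let $a$ be the $p$th smallest right endpoint, and let $b$ be the $p$th largest left endpoint. If $b\le a$, then all but at most $2(p-1)$ intervals contain $a$. In that case at most $4(p-1)s<\beta s^2$ ordered pairs are disjoint, a contradiction. So $a<b$, and any point strictly between them works.

**Candidates.** In this proof, put $\eta=1/(20M^2)$. Take as breakpoints $0$ and the numbers $\pm2^{-B}(1+\eta)^i$ for $i=0,1,\dots$, stopping once $2^B$ is passed. There are $O(M^2B)$ breakpoints. The *label* of a number is the breakpoint equal to it, or else the open interval between consecutive breakpoints that contains it.

A *candidate* is now the vector of labels of $(f_1(x),\dots,f_M(x))$ for some $x\in X_B$. The *cell* of a candidate $c$ is the set of all $x\in X_B$ with these labels. Fix a point $x_c$ in each cell. By Fact 2.1, the number $K$ of candidates satisfies $\log K=O(N\log(M\Delta B))$.

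Each candidate determines a sign vector of $F$. For the current candidate set $C$, let $W$ be $|C|$ minus the largest number of candidates that share one sign vector. Deleting candidates never increases $W$. We delete a candidate only when its whole cell is inconsistent with the answers, and we stop when $W=0$.

We show that at most two tests suffice to multiply $|C|\,W$ by a factor of at most $127/128$. Since $|C|\,W\le K^2$ initially, this proves the theorem.

**Case 1.** For some $t$, no label is shared by more than half of $C$. Compare $f_t$ with the endpoints of its median label. At most half of $C$ survives.

In the remaining cases, every $t$ has a majority label. Let $y_t$ be a number with that label. Define
$$u_t=\begin{cases}f_t/y_t-1,&y_t\ne0,\\ 2^Bf_t,&y_t=0,\end{cases}\qquad v^c=u(x_c),\qquad\rho_c=\|v^c\|_\infty.$$
The choice of breakpoints gives three facts.

- If $c$ has the majority label at $t$, then $|v^c_t|\le\eta$.
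- If $\rho_c<1$, then $c$ has the same sign vector as $y$.
- On the cell of $c$, we have $|u_t-v_t^c|\le\eta(1+\rho_c)$ for all $t$.

For $\xi\in\{-1,1\}^M$, put $\ell_\xi=\sum_t\xi_tu_t$. By the third fact, $\ell_\xi$ maps the cell of $c$ into the closed interval $J_c$ with center $\langle\xi,v^c\rangle$ and radius $M\eta(1+\rho_c)$. Call $c$ *near* if $\rho_c\le1/(4M)$.

**Case 2.** More than half of $C$ is near. Then the sign vector of $y$ is the most common one, and exactly $W$ candidates have a different sign vector.

For near $c$, we have $J_c\subset(-1/2,1/2)$ for every $\xi$. Each of the $W$ dissenting candidates has $\rho_c\ge1$, so its interval has radius at most $\rho_c/10$. By (i), that interval misses $[-1/2,1/2]$ with probability at least $1/2$.

Fix a $\xi$ for which this happens to at least $W/2$ of the dissenting candidates, and test whether $|\ell_\xi(x)|\le1/2$. If so, $W$ is at least halved. If not, $|C|$ is at least halved.

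**Case 3.** At least half of $C$ is not near. Let $c$ be any of the $\lceil|C|/4\rceil$ candidates with the largest values of $\rho$. Then $\rho_c>1/(4M)$. Choose $t$ with $|v_t^c|=\rho_c$.

Fewer than $|C|/4$ candidates have a larger value of $\rho$ than $c$, while more than $|C|/2$ have the majority label at $t$. So more than $|C|/4$ candidates $c'$ satisfy both $\rho_{c'}\le\rho_c$ and $|v_t^{c'}|\le\eta$. For each of them,
$$\|v^c-v^{c'}\|_\infty\ge\rho_c-\eta>2M\eta(1+\rho_c).$$
The last inequality holds because $1<4M\rho_c$ and $4M\eta+2M\eta(4M+1)<1$. By (i), the intervals $J_c$ and $J_{c'}$ are disjoint with probability at least $1/2$.

Thus some $\xi$ makes at least $|C|^2/32$ ordered pairs of intervals disjoint. Compare $\ell_\xi(x)$ with the point given by (ii). Every outcome deletes at least $|C|/128$ candidates. $\square$

**Corollary 4.2.** *Fix $d\ge2$, and consider $n$ points whose coordinates are integers of at most $B$ bits. The order type and affine degeneracy have trees of degree $d$ and depth $O(n\log(nB))$. The shortest and narrowest $k$-slab problems have trees of constant degree and the same depth.*

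*Proof.* On these inputs, the orientation determinants and the polynomials of Lemma 2.2 take integer values of absolute value $2^{O(B)}$. Apply Theorem 4.1. $\square$

For affine degeneracy, each test is an affine function of the orientation determinants. This extension of the sidedness queries of [ES95] already gives depth $O(n\log n)$ on coordinates of polynomial length. Any proof of Conjecture 1.1 for trees of degree at least $d$ would have to use coordinates with $2^{\Omega(n^{d-1})}$ bits.

## 5 Lower Bounds

The classical $\Omega(n\log n)$ bounds [Ben83, Yao91] concern real inputs or unbounded integers. To show that Corollary 4.2 is tight, we need a version for integers of polynomial length. We use the curve from [Eri99] and count connected components, with two standard inequalities to control rounding.

Let $P$ be a polynomial of degree at most $D$ whose maximum absolute value on $[0,m]^s$ is 1.

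- Markov's inequality bounds each partial derivative of $P$ on this cube by $2D^2/m$ in absolute value.
- The Remez inequality of Brudnyi and Ganzburg [BG73] implies that $\{|P|\le\tau\}$ occupies at most a fraction $4s\,\tau^{1/D}$ of the cube.

**Theorem 5.1.** *Fix $d\ge2$ and $\Delta$. Any tree of degree $\Delta$ that decides affine degeneracy for $n$ points with integer coordinates of at most $n^3$ bits has depth $\Omega(n\log n)$.*

*Proof.* Assume that $n$ is large and that the depth $h$ satisfies $1\le h\le n\log n$.

**The inputs.** Put $\omega(t)=(t,t^2,\dots,t^{d-1},t^{d+1})$. The orientation determinant of $\omega(t_0),\dots,\omega(t_d)$ is
$$(t_0+\dots+t_d)\prod_{i<j}(t_j-t_i).$$

Let $s=\lfloor(n-d)/3\rfloor$ and $m=s^2-1$. Fix $n-s$ of the parameters to be the distinct positive integers
$$1,\dots,s,\qquad 2s,3s,\dots,(s+1)s,\qquad (s+1)s+1,\dots,(s+1)s+n-3s.$$
Sums of one number from each of the first two groups cover $s^2$ consecutive integers. So there is a positive integer $T=O(n^2)$ such that every integer in $[T,T+m]$ is a sum of $d$ distinct fixed parameters.

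Let the other $s$ parameters be $-T-z_i$, where $z\in[0,m]^s$. The points are degenerate whenever some $z_i$ is an integer. They are nondegenerate whenever $z$ avoids a certain union of $n^{O(1)}$ hyperplanes.

Put $b=\lceil n^{5/2}\rceil$, and let $\hat z$ denote a nearest point to $z$ in the grid $(2^{-b}\mathbb{Z})^s$. Scale all the points by $2^{b(d+1)}$. Then each $\hat z$ gives a legal input, and each test becomes a polynomial in $z$ of degree at most $(d+1)\Delta$. For uniform $z$, the input $\hat z$ is degenerate with probability at most $n^{O(1)}2^{-b}\le1/4$.

**Stable points.** Put $D=(d+1)\Delta h$ and $\tau=(16s\,3^h)^{-D}$. For each leaf $\lambda$, let $P_\lambda$ be the product of those tests on its path that are not identically zero in $z$. Normalize it to have maximum absolute value 1 on the cube.

Run the tree on all real $z$ in the cube. Call $z$ *stable* if $|P_\lambda(z)|>\tau$ for the leaf $\lambda$ that it reaches. There are at most $3^h$ leaves, so by the Remez inequality the unstable points occupy at most one quarter of the cube.

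Since $\log(1/\tau)=O(n^2\log^2n)$, we have $2sD^22^{-b}<\tau$. For stable $z$, Markov's inequality shows that $P_\lambda$ has no zero on the segment from $z$ to $\hat z$. So $z$ and $\hat z$ reach the same leaf. It follows that at least half of the cube consists of stable points whose leaf answers "nondegenerate".

**Counting.** Fix a leaf $\lambda$ with that answer. Its stable points in the open cube form a union of connected components of the set
$$\Bigl\{z:\ (P_\lambda(z)^2-\tau^2)\prod_i z_i(m-z_i)\ne0\Bigr\},$$
because no test on the path changes sign within such a component. By Fact 2.1, there are $(O(n\log n))^s$ of these components.

None of these stable points has an integer coordinate, since otherwise $\hat z$ would be a degenerate legal input reaching $\lambda$. So each of the components lies in a unit cube. Comparing volumes gives
$$3^h\,(O(n\log n))^s\ge m^s/2.$$
Since $m=\Theta(n^2)$ and $s=\Theta(n)$, we conclude that $h=\Omega(n\log n)$. $\square$

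**Corollary 5.2.** *Fix $d\ge2$, and let $n^3\le B\le n^{O(1)}$. Consider $n$ points with $B$-bit integer coordinates, and trees of any sufficiently large constant degree. The optimal depth is $\Theta(n\log n)$ for affine degeneracy. It is also $\Theta(n\log n)$ for the shortest $k$-slab problem with $n$ even and $k=n/2+d+1$.*

*Proof.* Only the lower bound for slabs remains. We use the doubling reduction of [EHM06].

Start with $n/2$ points of the kind used in Theorem 5.1. If they are degenerate, some $d+1$ of them lie on a nonvertical hyperplane, because any $d$ distinct points of the curve have affinely independent horizontal projections. By Cramer's rule, this hyperplane can be chosen within vertical distance $w$ of every input point, for a fixed integer $w=2^{O(n^{5/2})}$.

Add a copy of each point, translated upward by $w$. The result is a legal input for large $n$. Any $k$ of the $n$ points include both copies of at least $d+1$ original points. Run the slab tree, choose $d+1$ such points from its output, and test their orientation determinant.

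If the original points are nondegenerate, this determinant is nonzero. If they are degenerate, consider the slab of height $w$ whose lower boundary is the hyperplane above. It contains at least one copy of every point, and both copies of $d+1$ points. So the optimal height is at most $w$. A slab of height at most $w$ can contain both copies of a point only if that point is on its lower boundary. Hence the determinant vanishes.

One extra test therefore decides degeneracy on the inputs of Theorem 5.1. $\square$

## References

[AES22] B. Aronov, E. Ezra, and M. Sharir. Testing polynomials for vanishing on Cartesian products of planar point sets: Collinearity testing and related problems. *Discrete Comput. Geom.* 68, 2022.

[AV26] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[BCI+19] L. Barba, J. Cardinal, J. Iacono, S. Langerman, A. Ooms, and N. Solomon. Subquadratic algorithms for algebraic 3SUM. *Discrete Comput. Geom.* 61, 2019.

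[Ben83] M. Ben-Or. Lower bounds for algebraic computation trees. In *Proc. 15th STOC*, 1983.

[BG73] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.

[CEGS91] B. Chazelle, H. Edelsbrunner, L. J. Guibas, and M. Sharir. A singly exponential stratification scheme for real semi-algebraic varieties and its applications. *Theoret. Comput. Sci.* 84, 1991.

[CZ22] T. M. Chan and D. W. Zheng. Hopcroft's problem, log\* shaving, 2D fractional cascading, and decision trees. In *Proc. 33rd SODA*, 2022.

[EHM06] J. Erickson, S. Har-Peled, and D. M. Mount. On the least median square problem. *Discrete Comput. Geom.* 36, 2006.

[EOS86] H. Edelsbrunner, J. O'Rourke, and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.* 15, 1986.

[Eri99] J. Erickson. New lower bounds for convex hull problems in odd dimensions. *SIAM J. Comput.* 28, 1999.

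[ES95] J. Erickson and R. Seidel. Better lower bounds on detecting affine and spherical degeneracies. *Discrete Comput. Geom.* 13, 1995.

[Fre76] M. L. Fredman. How good is the information theory bound in sorting? *Theoret. Comput. Sci.* 1, 1976.

[Gri00] D. Grigoriev. Topological complexity of the range searching. *J. Complexity* 16, 2000.

[HKLM20] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. In *Proc. 61st FOCS*, 2020.

[Kha95] L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *J. Complexity* 11, 1995.

[KLM19] D. M. Kane, S. Lovett, and S. Moran. Near-optimal linear decision trees for $k$-SUM and related problems. *J. ACM* 66, 2019.

[Koi00] P. Koiran. Circuits versus trees in algebraic complexity. In *Proc. 17th STACS*, 2000.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2, 1988.

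[Mei93] S. Meiser. Point location in arrangements of hyperplanes. *Inform. Comput.* 106, 1993.

[Mey84] F. Meyer auf der Heide. A polynomial linear search algorithm for the $n$-dimensional knapsack problem. *J. ACM* 31, 1984.

[PR93] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316, 1993.

[Rou84] P. J. Rousseeuw. Least median of squares regression. *J. Amer. Statist. Assoc.* 79, 1984.

[War68] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[Yao91] A. C.-C. Yao. Lower bounds for algebraic computation trees with integer inputs. *SIAM J. Comput.* 20, 1991.

## A Reducing Slabs to Signs

*Proof of Lemma 2.2.* For a subset $S$ of the points, let $h(S)$ and $w(S)$ be the least height and the least width of a slab containing $S$.

For a given height, each point imposes a convex constraint on the $d$ parameters of the middle hyperplane. By Helly's theorem, if $|S|\ge d+1$ then $h(S)$ is the maximum of $h(I)$ over the $(d+1)$-subsets $I$ of $S$. So the comparisons $h(I)\le h(J)$ between $(d+1)$-subsets determine a $k$-subset of least height.

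The width $w(S)$ is zero exactly when all orientation determinants within $S$ vanish. Otherwise,
$$\{(a,b)\in\mathbb{R}^d\times\mathbb{R}:\ 0\le\langle a,p\rangle+b\le1\text{ for all }p\in S\}$$
is a bounded polytope, and $1/w(S)$ is the maximum of $\|a\|$ over it. This convex function attains its maximum at a vertex. Each vertex is specified by $d+1$ affinely independent points of $S$, together with a value in $\{0,1\}$ for each.

So a $k$-subset of least width is determined once we know which $(d+1)$-subsets are independent, which points satisfy the constraints for each pair $(a,b)$ specified in this way, and how the norms $\|a\|$ of any two such pairs compare.

In all, there are $n^{O(1)}$ questions. Each is an instance of one of a constant number of first-order formulas over the reals, with integer coefficients, in the coordinates of at most $2d+2$ points. By Tarski's quantifier elimination, each formula is a Boolean combination of sign conditions on a fixed finite set of integer polynomials. Substituting all tuples of input points gives the required family. $\square$
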